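\documentclass[preprint,11pt]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\err}{\widehat{\mathrm{err}}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}
\title{Sharp Thresholds for the Layer-Wise Quasi-Convexity of Neural Networks of Any Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when the squared error of a leaky ReLU network is strictly locally quasi-convex (SLQC) in one layer, the others being fixed. The known theorem for a hidden layer, which underlies the training method DANTE, applies only at accuracies above the largest possible error. We give an exact worst-case criterion for every depth. A one-line recursion turns the slopes and the condition numbers of the later layers into a number $\tau$. If $\tau<1$, the error is SLQC at every accuracy on all realizable data. For arbitrary labels, every local minimum is then within the factor $((1+\tau^2)/(1-\tau^2))^2$ of the optimum, and this factor is best possible. If $\tau\ge1$ the property fails, and if $\tau>1$, two realizable samples and width four suffice for a spurious strict local minimum. For unrestricted weights we prove an accuracy threshold that is exact when the output activation is linear. We deduce guarantees for normalized gradient descent and for the alternating scheme.
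\end{abstract}
\end{frontmatter}

\section{Introduction}

A neural network can be trained by optimizing one layer at a time. This is attractive if each subproblem is easier than the joint problem. For the output layer there is good reason to expect so. Hazan, Levy and Shalev-Shwartz \cite{hazan} showed that the squared error of a sigmoid Generalized Linear Model (GLM) is Strictly Locally Quasi-Convex (SLQC), and that Normalized Gradient Descent (NGD) minimizes such functions.

Sinha \textit{et al.} \cite{dante} built the alternating method DANTE on this idea. Their central results, Theorems 4 and 5 of \cite{dante}, say that the error of a two-layer leaky ReLU network is SLQC in the hidden layer too. However, the SLQC parameter in those theorems is positive only when the accuracy $\epsilon$ exceeds every value that the error takes on their domain (Section \ref{sec:prelim}). The question of when a hidden layer is SLQC at a useful accuracy thus remained open, as did the convergence of the alternation.

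We answer the first question for every depth, and obtain worst-case bounds for the second. The idea is to follow two vectors through the fixed layers: the difference between two forward passes, and its first-order approximation. We compute exactly how far each layer can pull them apart. Our contributions are as follows.
\begin{itemize}
\item We give an explicit criterion $\tau<1$ under which a layer is SLQC for every $\epsilon>0$ and at every point, on all realizable data. No assumption is made on the input distribution or the number of samples (Theorem \ref{thm:main}).
\item We show that the criterion is exact for every depth and every choice of slopes and condition numbers, provided the trained layer is non-linear. For arbitrary labels we find the exact worst-case ratio between a local and a global minimum (Theorem \ref{thm:sharp}).
\item For one hidden layer and a linear output, we characterize the individual outer matrices that have the property (Theorem \ref{thm:two}).
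\item For unrestricted weights, we lower the accuracy threshold of \cite{dante} and extend it to any depth. On realizable data, the new threshold is exact for a linear output and within $2.1\%$ of optimal for the two-layer networks and slopes used in \cite{dante} (Theorem \ref{thm:add}).
\item We bound the error that DANTE reaches. For one hidden layer and a linear scalar output, the bound is attained at a fixed point of exact alternating minimization (Theorem \ref{thm:alt}).
\end{itemize}

\section{Related Work}

Distribution-free results of this kind are known for networks without hidden layers. Besides \cite{hazan,dante}, Wang and Wibisono \cite{wang} proved that a realizable GLM with slopes in $[a,b]$, $a>0$, is quasar-convex. For arbitrary labels, Frei, Cao and Gu \cite{fcg} showed that gradient descent reaches $12(b/a)^3+2$ times the optimal risk, up to a sampling error. Our theorems identify $((a^2+b^2)/2ab)^2$ as the exact ratio for local minima in that case. The inequality that we prove is related to the proxy convexity of Frei and Gu \cite{fg}.

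For hidden layers, Yun, Sra and Jadbabaie \cite{yun} and He, Wang and Tao \cite{he} found spurious local minima of the joint problem under arbitrarily weak non-linearity. In contrast, we find a positive threshold for the layer-wise problem. Spurious minima have also been studied in teacher--student models with a fixed input law \cite{safran,huang,zimm}. Hand and Voroninski \cite{hand} minimize over the input of a fixed deep ReLU network, which is the one-sample case of our problem. They assume expansive, Gaussian-like weights, and find an exceptional region near a negative multiple of the solution. Our counterexamples use a similar change of sign. These counterexamples concern the landscape only, since an injective leaky ReLU network can be inverted layer by layer on noiseless data \cite{lei}.

Several of our tools are borrowed. For one hidden layer with a linear output, the positivity behind our condition-number bound follows from Strang's theorem on Jordan products \cite{strang}. Our step through a linear layer is a form of Wielandt's inequality \cite{hj}. Describing activations by quadratic constraints is standard in control, and is used for networks in \cite{fazlyab}. The comparison point in Theorem \ref{thm:alt} adapts one of Brutzkus \textit{et al.} \cite{brutzkus}. To our knowledge, the exact step through an activation (Lemma \ref{lem:act}), the resulting criterion and ratio, and the matching constructions are new.

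\section{Layer-Wise Quasi-Convexity}

\subsection{Problem Formulation}

Layer $l\in\{1,\dots,L\}$ has weights $W_l\in\mathbb R^{n_{l-1}\times n_l}$ and a generalized ReLU activation $\phi_l(t)=\max\{a_lt,b_lt\}$, applied coordinate-wise, where $0<a_l\le b_l$. A linear output is the case $a_L=b_L=1$. We fix nonzero matrices $W_2,\dots,W_L$ and train $W=W_1$. Given samples $(x_i,y_i)_{i=1}^m$ with $\|x_i\|\le1$, put
\[
F(z)=\phi_L\bigl(W_L^\top\cdots\phi_2(W_2^\top\phi_1(z))\cdots\bigr),\qquad
\err(W)=\frac1m\sum_{i=1}^m\|F(W^\top x_i)-y_i\|^2 .
\]
Training any other layer is a problem of the same form, whose inputs are the rescaled activations of the preceding layer. The problem is \emph{idealized} if $\err(W^*)=0$ for some $W^*$. Allowing arbitrary labels covers noise, and also fixed layers that differ from those that generated the data.

Let $J(z)=D_LW_L^\top\cdots D_2W_2^\top D_1$, where the diagonal matrix $D_l$ holds the slopes of $\phi_l$ in the forward pass from $z$. At a zero pre-activation any slope in $[a_l,b_l]$ may be used, separately for each sample. The gradient is
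\[
G(W)=\frac2m\sum_{i=1}^m x_i\,\bigl(F(W^\top x_i)-y_i\bigr)^\top J(W^\top x_i).
\]
We write $\|\cdot\|_2$ for the spectral norm, and set
\[
q_l=\frac{b_l}{a_l},\qquad \rho_l=\frac{b_l-a_l}{b_l+a_l},\qquad
\Lambda=\prod_{l=1}^Lb_l\prod_{l=2}^L\|W_l\|_2,\qquad
\cond(W_l)=\frac{\max_{\|v\|=1}\|W_l^\top v\|}{\min_{\|v\|=1}\|W_l^\top v\|}.
\]
The condition number is infinite if $W_l^\top$ is not injective.

\subsection{Background and Preliminaries}\label{sec:prelim}

\begin{defn}[\textbf{\textit{SLQC}} \cite{hazan,dante}]
Let $\epsilon,\kappa>0$. The error is $(\epsilon,\kappa,Z)$-SLQC at $W$ if either
\begin{enumerate}
\item $\err(W)-\err(Z)\le\epsilon$, or
\item $G(W)\ne0$ and $\ip{G(W)}{Y-W}_F\le0$ whenever $\|Y-Z\|_F\le\epsilon/\kappa$.
\end{enumerate}
We call the fixed weights \emph{universally SLQC} if, for every idealized data set, every $W^*$ of zero error and every $\epsilon>0$, there is a $\kappa$ such that the error is $(\epsilon,\kappa,W^*)$-SLQC at every $W$.
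\end{defn}

The second alternative says that $G(W)\neq0$ and $\ip{G(W)}{W-Z}_F\ge(\epsilon/\kappa)\|G(W)\|_F$.

Theorems 4 and 5 of \cite{dante} treat $L=2$ with common slopes $a,b$. The true and the current weights of the two layers have Frobenius norms at most $R_1$ and $R_2$. The theorems assert SLQC about $W_1^*$ with
\[
\kappa=\Bigl(\frac{a}{4b^5R_2^2R_1}-\frac{R_1}{\epsilon}\Bigr)^{-1}.
\]
This is positive only if
\begin{equation}\label{eq:old}
\epsilon>4b^5R_1^2R_2^2/a .
\end{equation}
Predictions and labels have norm at most $b^2R_1R_2$, so the error is at most $4b^4R_1^2R_2^2$. Under \eqref{eq:old} the first alternative therefore always holds, and nothing is learned about the gradient.

Our positive results all go through the following inequality.

\begin{defn}[\textbf{\textit{Alignment}}]
Let $\gamma>0$ and $\theta\ge0$. The error is $(\gamma,\theta)$-\emph{aligned} with $Z$ if
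\[
\ip{G(W)}{W-Z}_F\ge2\gamma\sqrt{\err(W)}\,\Bigl(\sqrt{\err(W)}-\theta\Bigr)\qquad\text{whenever }\err(W)\ge\theta^2 .
\]
\end{defn}

\begin{lemma}\label{lem:slqc}
Suppose the error is $(\gamma,\theta)$-aligned with $Z$. If $\err(W)>\theta^2$, then $G(W)\ne0$, the point $W$ is not a local minimum, and
\begin{equation}\label{eq:norm}
\frac{\ip{G(W)}{W-Z}_F}{\|G(W)\|_F}\ge\frac\gamma\Lambda\Bigl(\sqrt{\err(W)}-\theta\Bigr).
\end{equation}
Hence, if $\epsilon>0$ and $\err(Z)+\epsilon>\theta^2$, the error is $(\epsilon,\kappa,Z)$-SLQC at every $W$, with
\begin{equation}\label{eq:kappa}
\kappa=\frac{\Lambda\epsilon}{\gamma\bigl(\sqrt{\err(Z)+\epsilon}-\theta\bigr)} .
\end{equation}
\end{lemma}
\begin{proof}
See Section \ref{pf:slqc}.
\end{proof}

We state the two shallow cases first, and then the general theorem.

\subsubsection{Networks with No Hidden Layers}

\begin{theorem}\label{thm:one}
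Let $L=1$, with slopes $a<b$. In the idealized case the error is $(\epsilon,b^2\sqrt\epsilon/a,W^*)$-SLQC at every $W$, for every $\epsilon>0$. For arbitrary labels, every local minimum has error at most $\bigl(\frac{a^2+b^2}{2ab}\bigr)^2\inf\err$. This factor is best possible, even for one neuron.
\end{theorem}
\begin{proof}[Proof sketch]
The bounds are the case $L=1$ of Theorem \ref{thm:main}. Section \ref{pf:one} gives the extremal example.
\end{proof}

On a ball of radius $R$, Theorems 1 and 3 of \cite{dante} give $\kappa=2b^3R/a$. Our value is smaller throughout the non-trivial range $\epsilon<4b^2R^2$.

\subsubsection{Networks with One Hidden Layer}

Let $U(W_2)$ be the least constant such that $\|W_2^\top d\|\le U(W_2)\|W_2^\top p\|$ for all vectors with $0\le d_j\le|p_j|$ for every $j$, and let $U(W_2)=\infty$ if there is none. We have $U(W_2)\le\cond(W_2)$. Moreover, $U(W_2)=1$ if the rows of $W_2$ are orthogonal, and $U(W_2)=\infty$ if its nonzero rows are linearly dependent.

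\begin{theorem}\label{thm:two}
Let $L=2$ and $a_1<b_1$.
\begin{enumerate}
\item[(a)] Let $1\le c<\infty$. All matrices with $\cond(W_2)\le c$ are universally SLQC if and only if
\[
c<c^*:=\frac{a_2}{b_2}\cdot\frac{b_1+a_1}{b_1-a_1}.
\]
If $c>c^*$, some idealized problem with $\cond(W_2)=c$ has a spurious strict local minimum.
\item[(b)] If the output is linear, a given $W_2$ is universally SLQC if and only if $U(W_2)<\frac{b_1+a_1}{b_1-a_1}$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]
Part (a) is the case $L=2$ of Theorems \ref{thm:main} and \ref{thm:sharp}. For (b), we describe all pairs formed by a difference of hidden activations and its first-order approximation. See Section \ref{pf:two}.
\end{proof}

For example, a linear scalar output that uses at least two hidden neurons is never universally SLQC.

\subsubsection{Networks of Any Depth}

Given numbers $c_2,\dots,c_L\in[1,\infty)$, define
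\begin{equation}\label{eq:rec}
\Psi_l(t)=\max\Bigl\{q_lt,\ \frac{t+\rho_l}{1+\rho_lt}\Bigr\},\qquad
\tau_1=\rho_1,\qquad \tau_l=\Psi_l(c_l\tau_{l-1}),\qquad \tau=\tau_L .
\end{equation}
When $\tau<1$, put
\[
\gamma=\frac{1-\tau}{1+\tau},\qquad K=\frac{1+\tau^2}{1-\tau^2}.
\]
The next two theorems are our main result.

\begin{theorem}\label{thm:main}
Suppose $\cond(W_l)\le c_l$ for $l\ge2$, and $\tau<1$. For every data set and every $Z$, the error is $\bigl(\gamma,K\sqrt{\err(Z)}\bigr)$-aligned with $Z$. In particular:
\begin{enumerate}
\item[(a)] In the idealized case it is $(\epsilon,\Lambda\sqrt\epsilon/\gamma,W^*)$-SLQC at every $W$, for every $\epsilon>0$.
\item[(b)] For arbitrary labels it is $(\epsilon,\kappa,Z)$-SLQC at every $W$, for every $\epsilon>(K^2-1)\err(Z)$, with $\kappa$ as in \eqref{eq:kappa}.
\item[(c)] Every local minimum, and every zero of $G$, has error at most $K^2\inf\err$.
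\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]
Let $h$ be the difference between two forward passes and $u$ its first-order approximation. We show that $\|u-h\|\le\tau_l\|u+h\|$ after layer $l$. At the output this forces an acute angle between $u$ and $h$. Section \ref{pf:main} has the details.
\end{proof}

The proof of alignment uses only that all slopes and difference quotients of $\phi_l$ lie in $[a_l,b_l]$. It therefore also applies with biases, and to smooth activations that obey these bounds.

\begin{theorem}\label{thm:sharp}
Fix any $L\ge1$, any slopes with $a_1<b_1$, and any $c_2,\dots,c_L$. There is a network with $n_0=1$, $n_1=\dots=n_L=4$ and $\cond(W_l)=c_l$ for which the following hold.
\begin{enumerate}
\item[(a)] If $\tau<1$ and $C<K^2$, there are two samples, a strict local minimum $W$ with $G(W)=0$, and a point $Z$ with $\err(W)>C\,\err(Z)$ and $\err(Z)>0$.
\item[(b)] If $\tau>1$, there is an idealized problem with two samples and a strict local minimum $W$ with $G(W)=0$, $\err(W)>0$ and $\|W\|_F<\|W^*\|_F$.
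\item[(c)] If $\tau\ge1$, the fixed weights are not universally SLQC.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]
On the inputs $x=\pm1$, the activations split into an even and an odd part. We orient each layer so that the ratio of these parts follows \eqref{eq:rec} with equality. Changing the sign of the relevant weight then preserves the even part and reverses the odd one. See Section \ref{pf:sharp}.
\end{proof}

Thus the condition $\tau<1$, the factor $K^2$ and the range of $\epsilon$ in Theorem \ref{thm:main}(b) are all best possible. The recursion has a closed form when the fixed layers are multiples of isometries.

\begin{corollary}\label{cor:iso}
If all $c_l=1$ and all $q_l=q>1$, then $\tau=\max_{1\le j\le L}q^{L-j}\,\frac{q^j-1}{q^j+1}$. The condition $q^L<3+2\sqrt2$ implies $\tau<1$, and for even $L$ it is equivalent to $\tau<1$.
\end{corollary}
\begin{proof}
See Section \ref{pf:iso}.
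\end{proof}

\subsection{Extension to Unrestricted Weights}

The condition $\tau<1$ excludes layers that reduce the width. It also excludes a hidden layer followed by an output activation when both have slope ratio $a/b=0.01$, as in the experiments of \cite{dante}. In such cases SLQC still holds above a positive accuracy. Write
\[
A=\prod_{l=1}^La_l,\qquad B=\prod_{l=1}^Lb_l,\qquad H=\prod_{l=2}^L\bigl\||W_l|\bigr\|_2\le\prod_{l=2}^L\|W_l\|_F,
\]
where $|W_l|$ is the entry-wise absolute value.

\begin{theorem}\label{thm:add}
For any fixed weights, any data and any $Z$, let $E=(B-A)H\|Z\|_F$.
\begin{enumerate}
\item[(a)] The error is $\bigl(1,\sqrt{\err(Z)}+E\bigr)$-aligned with $Z$. Hence it is $(\epsilon,\kappa,Z)$-SLQC at every $W$ for every $\epsilon>E^2+2E\sqrt{\err(Z)}$, with $\kappa$ as in \eqref{eq:kappa}.
\item[(b)] Let $L\ge2$ and $a_1<b_1$. There is an idealized scalar-output problem with $H=\|W^*\|_F=1$ that is not $(\epsilon,\kappa,W^*)$-SLQC at $-W^*$ for any $\kappa$ and any $\epsilon<(B-q_LA)^2$.
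\end{enumerate}
For a linear output, the idealized threshold $E^2$ is therefore exact at every depth.
\end{theorem}
\begin{proof}[Proof sketch]
Along each path of the network, the product of the slopes lies in $[A,B]$. This bounds the error of the first-order approximation. See Section \ref{pf:add}.
\end{proof}

In the setting of \cite{dante}, the threshold in (a) is at most $(b^2-a^2)(5b^2-a^2)R_1^2R_2^2$ for every admissible $W_2$. This is less than half of \eqref{eq:old}, stays bounded as $a\to0$, and vanishes as $a\to b$. For $W_2=W_2^*$ the threshold is at most $(b^2-a^2)^2R_1^2R_2^2$. By (b), this is optimal up to the factor $(1+a/b)^2$, which is $1.0201$ when $a/b=0.01$.

\subsection{Methodology}

\subsubsection{Normalized Gradient Descent}

NGD takes steps $W^{t+1}=W^t-\eta\,G(W^t)/\|G(W^t)\|_F$. Its stochastic version, SNGD, uses the gradient of the error $\err_t$ on a fresh, uniformly sampled mini-batch.

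\begin{theorem}\label{thm:ngd}
Let $W^0$ be arbitrary.
\begin{enumerate}
\item[(a)] Suppose the error is $(\gamma,\theta)$-aligned with $Z$, and let $\delta>0$. NGD with $\eta=\gamma\delta/\Lambda$ visits a point with $\sqrt{\err}\le\theta+\delta$ within $\Lambda^2\|W^0-Z\|_F^2/(\gamma\delta)^2$ steps.
\item[(b)] In the idealized case of Theorem \ref{thm:main}, SNGD with any batch size and step lengths $\eta_t=\gamma\sqrt{\err_t(W^t)}/\Lambda$ satisfies
\[
\frac1T\sum_{t<T}\mathbb E\,\err(W^t)\le\frac{\Lambda^2\|W^0-W^*\|_F^2}{\gamma^2T}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]
Part (a) is the argument of \cite{hazan}, and (b) uses a step of Polyak's type \cite{polyak}. See Section \ref{pf:ngd}.
\end{proof}

\subsubsection{Alternating Minimization}

DANTE trains the layers in successive phases. We let each phase return its best iterate, the starting point included, so that the error never increases. During the alternation the fixed layers need not resemble those that generated the labels, and the next result does not assume that they do.

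\begin{theorem}\label{thm:alt}
Let the labels come from a network with the same depth $L\ge2$ and the same activations, with any hidden widths, and put $\Pi=\prod_l\|W_l^*\|_F$.
\begin{enumerate}
\item[(a)] Suppose that $P=W_2\cdots W_L$ has rank $n_L$ when a phase on the first layer starts from $W^0$. Let $P^+$ be its pseudo-inverse and $\chi=H\|P^+\|_2$. If this phase runs NGD with $\eta=\delta/\Lambda$ for at least $\Lambda^2(\|W^0\|_F+\Pi\|P^+\|_2)^2/\delta^2$ steps, then after it and after every later phase
\[
\sqrt{\err}\le\tfrac12(1+\chi)(B-A)\Pi+\delta .
\]
For one hidden layer and a scalar output, every $W_2\ne0$ qualifies and has $\chi=1$.
\item[(b)] Let $L=2$, with a linear scalar output and $a_1/b_1<1$ rational. For some such labels, exact alternating minimization has a fixed point with $\sqrt{\err}=(B-A)\Pi>0$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]
For (a), we choose $Z$ so that the product of the weight matrices equals that of the generating network. For (b), one hidden neuron with reversed signs suffices. See Section \ref{pf:alt}.
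\end{proof}

\section{Proofs}

For tuples indexed by the samples we use the inner product $\ip uh=\frac1m\sum_i\ip{u_i}{h_i}$ and its norm. Given $W$ and $Z$, put $z_i=W^\top x_i$, $z_i'=Z^\top x_i$ and
\[
r_i=F(z_i)-y_i,\qquad \xi_i=F(z_i')-y_i,\qquad h_i=r_i-\xi_i,\qquad u_i=J(z_i)(z_i-z_i').
\]
Then $\|r\|^2=\err(W)$, $\|\xi\|^2=\err(Z)$ and
\begin{equation}\label{eq:corr}
\ip{G(W)}{W-Z}_F=2\ip ru .
\end{equation}

\subsection{Proof of Lemma \ref{lem:slqc}}\label{pf:slqc}
\begin{proof}
Since $\|J(z)\|_2\le\Lambda$ and $\|x_i\|\le1$, we have $\|G(W)\|_F\le2\Lambda\|r\|$. If $\|r\|>\theta$, alignment makes $\ip{G(W)}{W-Z}_F$ positive. So $G(W)\ne0$, and division gives \eqref{eq:norm}. If $\err(W)>\err(Z)+\epsilon$, the right side of \eqref{eq:norm} is at least $\epsilon/\kappa$.

Along $W+t(Z-W)$, all pre-activations are continuous and piecewise linear in $t$. Their slopes can thus be taken constant for small $t>0$, and these slopes are admissible at $t=0$. With this choice, the right derivative of the error at $t=0$ is $\ip{G(W)}{Z-W}_F<0$. Hence $W$ is not a local minimum.
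\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

We first treat one activation, and omit its layer index.

\begin{lemma}\label{lem:act}
Let $D,S$ be diagonal matrices with entries in $[a,b]$. Let $t\ge0$ and $s=\Psi(t)<1$. If $\|u-h\|\le t\|u+h\|$, then $\|Du-Sh\|\le s\|Du+Sh\|$.
\end{lemma}
\begin{proof}
If $t=0$, then $u=h$ and $s=\rho$. The claim follows from $|D_{jj}-S_{jj}|\le\rho(D_{jj}+S_{jj})$.

Let $t>0$. For real $u,h$ define $Q_t(u,h)=t(u+h)^2-t^{-1}(u-h)^2$. The hypothesis says that $\sum_jQ_t(u_j,h_j)\ge0$. It therefore suffices to prove the scalar inequality
\begin{equation}\label{eq:Q}
Q_s(gu,g'h)\ge ab\,Q_t(u,h)\qquad(g,g'\in[a,b]).
\end{equation}
Since $s<1$, the left side is concave in $g$ and concave in $g'$. So we may assume $g,g'\in\{a,b\}$.

Suppose $g=g'$. From $s\ge qt$ we get $g^2s\ge abt$ and $g^2/s\le ab/t$. These give \eqref{eq:Q}.

Suppose $(g,g')=(b,a)$; the remaining case is symmetric. Put $p=u+h$, $d=u-h$, $\alpha=(a+b)/2$ and $s_0=(t+\rho)/(1+\rho t)\le s$. Then
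\begin{align*}
&Q_s(bu,ah)-ab\,Q_t(u,h)\\
&\quad\ge Q_{s_0}(bu,ah)-ab\,Q_t(u,h)\tag{Step 1}\\
&\quad=\alpha^2\Bigl[s_0(p+\rho d)^2-\frac{(\rho p+d)^2}{s_0}-(1-\rho^2)\Bigl(tp^2-\frac{d^2}t\Bigr)\Bigr]\tag{Step 2}\\
&\quad=\frac{\alpha^2\rho}{t}\Bigl(\frac1{s_0}-s_0\Bigr)(d-tp)^2\ \ge\ 0.\tag{Step 3}
\end{align*}
Step 1 holds because $Q_s$ is non-decreasing in $s$. Step 2 uses $b=\alpha(1+\rho)$ and $a=\alpha(1-\rho)$. In Step 3 the coefficients of $pd$ agree directly. Those of $p^2$ and of $d^2$ agree because $s_0(1+\rho t)=t+\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix a sample, and run the network from $z_i$ and from $z_i'$. Start with $u=h=z_i-z_i'$. At each stage, let $h$ be the difference between the two passes, and let $u$ be the image of $z_i-z_i'$ under the factors of $J(z_i)$ met so far.

An activation sends $(u,h)$ to $(D_lu,S_lh)$, where $S_l$ is the diagonal matrix of difference quotients of $\phi_l$. Its entries lie in $[a_l,b_l]$; we take $a_l$ where the two arguments coincide. A weight matrix sends $(u,h)$ to $(W_l^\top u,W_l^\top h)$. If $\|u-h\|\le t\|u+h\|$, then
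\[
\|W_l^\top(u-h)\|\le t\,\|W_l\|_2\|u+h\|\le c_lt\,\|W_l^\top(u+h)\|.
\]
Since $\Psi_l(t)\ge t$ and $c_l\ge1$, every $\tau_l$ is at most $\tau<1$. Also $\tau_1=\Psi_1(0)$. So Lemma \ref{lem:act} applies at each layer, and induction gives
\begin{equation}\label{eq:cone}
\|u_i-h_i\|\le\tau\|u_i+h_i\|\qquad\text{for every }i.
\end{equation}

From now on $u,h$ denote the tuples. Squaring and averaging \eqref{eq:cone} gives $\|u\|^2-2K\ip uh+\|h\|^2\le0$. With $K'=\sqrt{K^2-1}$ this reads
\begin{equation}\label{eq:ball}
\|u-Kh\|\le K'\|h\|,\qquad\text{and}\qquad K-K'=\gamma.
\end{equation}
Let $\nu=\|\xi\|$ and assume $\|r\|\ge K\nu$. We may assume $r\ne0$. Put $\hat r=r/\|r\|$, $\sigma=\ip{\hat r}{\xi}$ and $v=K\nu\hat r-\xi$. Then $\ip{\hat r}v=K\nu-\sigma\ge0$, and expanding the squares gives
\[
K^2\ip{\hat r}v^2-K'^2\|v\|^2=(K\sigma-\nu)^2\ge0 .
\]
Hence $K\ip{\hat r}v\ge K'\|v\|$. Now
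\begin{align*}
\ip{\hat r}u&\ge K\ip{\hat r}h-K'\|h\|\tag{Step 1}\\
&\ge(K-K')(\|r\|-K\nu)+K\ip{\hat r}v-K'\|v\|\tag{Step 2}\\
&\ge\gamma(\|r\|-K\nu).
\end{align*}
Step 1 is \eqref{eq:ball}. Step 2 uses $h=(\|r\|-K\nu)\hat r+v$ and the triangle inequality. By \eqref{eq:corr}, this is the claimed alignment. Parts (a)--(c) follow from Lemma \ref{lem:slqc}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}\label{pf:sharp}
\begin{proof}
\emph{The weights.} Write points of $\mathbb R^4$ as $(o,e,p,j)$. The first two coordinates will carry the odd and even parts of the signal. The last two will supply a bias. Let $R(o,e)=\frac1{\sqrt2}(e+o,\,e-o)$, and define three orthogonal maps by
\begin{gather*}
O_1(o,e,p,j)=(R(o,e),R(j,p)),\qquad O^{\rm I}(o,e,p,j)=(R(o,e),p,j),\\
O^{\rm II}(o,e,p,j)=\Bigl(\frac{o-p}{\sqrt2},\,e,\,\frac{-o-p}{\sqrt2},\,j\Bigr).
\end{gather*}
For $l\ge2$ put $t_l=c_l\tau_{l-1}$. Set $O_l=O^{\rm II}$ if $\tau_l=q_lt_l$, and $O_l=O^{\rm I}$ otherwise. In the second case $t_l<1$, because $(t+\rho_l)/(1+\rho_lt)\le t$ for $t\ge1$. Take
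\[
W_l^\top=O_l\Sigma_lO_{l-1}^\top,\qquad\Sigma_l=\operatorname{diag}(1,c_l,1,1),
\]
so that $\cond(W_l)=c_l$. Parametrize the first layer by $W^\top=O_1w$ with $w\in\mathbb R^4$. With $\psi_l=O_l^\top\circ\phi_l\circ O_l$, the rotated output is
\[
O_L^\top F(W^\top x)=(\psi_L\circ\Sigma_L\circ\cdots\circ\psi_2\circ\Sigma_2\circ\psi_1)(xw).
\]

Let $M_l(o,e)=\frac{a_l+b_l}2\bigl(o+\rho_l\operatorname{sgn}(o)e,\ e+\rho_l|o|\bigr)$. Reading off the signs of the pre-activations gives the following formulas.
\begin{itemize}
\item If $|e|<|o|$ and $|p|<|j|$, then $\psi_1$ applies $M_1$ to each of the pairs $(o,e)$ and $(j,p)$.
\item If $O_l=O^{\rm I}$, $|e|<|o|$ and $p>0$, then $\psi_l(o,e,p,j)=(M_l(o,e),\,b_lp,\,\phi_l(j))$.
\item If $O_l=O^{\rm II}$, $e>0$ and $p>|o|$, then $\psi_l(o,e,p,j)=(a_lo,\,b_le,\,a_lp,\,\phi_l(j))$.
\end{itemize}
All three conditions are open. When they hold and $j\neq0$, no pre-activation is zero.

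\emph{The forward pass.} Let $w(s)=(s,0,0,N)$ with $0<|s|\le\bar s$, and let $x=\pm1$. We claim that, if $N/\bar s$ is large enough, the state after $\psi_l$ is
\begin{equation}\label{eq:state}
\bigl(\lambda_lsx,\ \lambda_l\tau_l|s|,\ \mu_lN,\ j_l(x)\bigr).
\end{equation}
Here $\lambda_l,\mu_l>0$ do not depend on $s,x,N$, and $j_l(x)\ne0$ does not depend on $s$. For $l=1$ this is the first formula. Next, $\Sigma_l$ changes the ratio $e/|o|$ from $\tau_{l-1}$ to $t_l>0$. In type I the formula applies because $t_l<1$, and the ratio becomes $(t_l+\rho_l)/(1+\rho_lt_l)=\tau_l$. In type II it applies once $\mu_{l-1}N>\lambda_{l-1}\bar s$, and the ratio becomes $q_lt_l=\tau_l$. This proves \eqref{eq:state}.

\emph{The labels.} Choose $\omega>1/\tau$ and put
\[
s_\pm=\frac{1\pm\tau\omega}{1+\tau^2},\qquad\text{so that}\quad -s_+<s_-<0 .
\]
Take $\bar s=s_+$, choose $N$ accordingly, and write $\lambda=\lambda_L$. Give the input $x=\pm1$ the label $O_L(\lambda x,\lambda\omega,\mu_LN,j_L(x))$. By \eqref{eq:state},
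\[
\err(w(s))=\lambda^2\bigl[(s-1)^2+(\tau|s|-\omega)^2\bigr].
\]
This function of $s$ is stationary at $s_+$ and at $s_-$, with values
\begin{equation}\label{eq:values}
\err(w(s_\pm))=\lambda^2\,\frac{(\omega\mp\tau)^2}{1+\tau^2}.
\end{equation}

\emph{Local minimality.} No pre-activation vanishes at $w(s_-)$. Near this point each prediction is therefore an invertible linear function of $w$, and the error is a strictly convex quadratic. We show that its gradient vanishes.

The three formulas do not mix $(o,e)$ with $(p,j)$. So the error is locally a function of $(w_1,w_2)$ plus a non-negative function of $(w_3,w_4)$. The second function is zero at $(0,N)$, and hence stationary there. The first is even in $w_2$. Indeed, replacing $(x,w_2)$ by $(-x,-w_2)$ changes the initial pair $(o,e)=(xw_1,xw_2)$ to $(-o,e)$. All the maps acting on this pair commute with that reflection, and the corresponding pair of label coordinates is reflected in the same way. Thus the $w_2$-derivative vanishes. The $w_1$-derivative vanishes by the choice of $s_-$. So $w(s_-)$ is a strict local minimum with $G=0$.

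\emph{Part (a).} Let $Z$ correspond to $w(s_+)$. Since $\omega>1/\tau>\tau$, both values in \eqref{eq:values} are positive. Their ratio $((\omega+\tau)/(\omega-\tau))^2$ tends to $K^2$ as $\omega\downarrow1/\tau$.

\emph{Part (b).} Since $\tau>1$, we may take $\omega=\tau$. Then $w(s_+)$ has error zero, while $w(s_-)$ has positive error and smaller norm.

\emph{Part (c).} For $\tau>1$ this follows from (b). For $\tau=1$, take $\bar s=1$ and the single sample $x=1$. Let $W^*$ correspond to $w(1)$ and generate the label. For $-1<s<0$, the rotated residual at $w(s)$ is $\lambda(s-1,-s-1,0,0)$, and the rotated vector $u$ is $\lambda(s-1)(1,-1,0,0)$. Hence
\[
\err(W)=2\lambda^2(1+s^2),\qquad\ip{G(W)}{W-W^*}_F=4\lambda^2s(s-1).
\]
On this interval $J$ is a constant invertible matrix, so $\|G(W)\|_F$ is bounded away from zero. Letting $s\uparrow0$ shows that no $\kappa$ works for $\epsilon\le2\lambda^2$.
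\end{proof}

\subsection{Proof of Theorem \ref{thm:one}}\label{pf:one}
\begin{proof}
For $L=1$ we have $\tau=\rho_1$, $\gamma=a/b$, $\Lambda=b$ and $K=(a^2+b^2)/(2ab)$. Theorem \ref{thm:main} gives both bounds.

For one neuron, take the inputs $(1,-1)$ and the labels $(b,a+\eta)$ with $\eta>0$. The predictions are $w(b,-a)$ for $w>0$ and $|w|(-a,b)$ for $w<0$. For small $\eta$, the label vector has positive inner product with both directions, so each half-line contains a strict local minimum. As $\eta\downarrow0$, the errors there tend to $2a^2b^2/(a^2+b^2)$ and $(a^2+b^2)/2$, respectively. The second value is $K^2$ times the first.
\end{proof}

\subsection{Proof of Theorem \ref{thm:two}}\label{pf:two}
\begin{proof}
(a) Here $\tau=\max\{q_2c\rho_1,\ (c\rho_1+\rho_2)/(1+c\rho_1\rho_2)\}$. The first entry is $c/c^*$. If it is below $1$, then $c\rho_1<1$, and so is the second entry. Now apply Theorems \ref{thm:main} and \ref{thm:sharp}.

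(b) Write $a,b,\rho$ for $a_1,b_1,\rho_1$, and $U=U(W_2)$. Given $z,z'$, let $p$ and $d$ be the sum and the difference of $D_1(z-z')$ and $\phi_1(z)-\phi_1(z')$. Convexity of $\phi_1$ gives $d_j\ge0$. The case $t=0$ of Lemma \ref{lem:act}, applied to one coordinate, gives $d_j\le\rho|p_j|$. So if $\rho U<1$, then \eqref{eq:cone} holds with $\tau=\rho U$. The rest of the proof of Theorem \ref{thm:main} uses nothing else.

Now let $\rho U\ge1$. We claim that there are vectors $p,d$ with
\[
0\le d_j\le\rho|p_j|\ \text{ for all }j,\qquad\|W_2^\top d\|\ge\|W_2^\top p\|,\qquad W_2^\top d\ne0 .
\]
If the nonzero rows of $W_2$ are independent, then $U$ is attained by compactness, and we multiply the extremal $d$ by $\rho$. Otherwise let $p$ be a linear dependence among the nonzero rows, and let $d$ have the single nonzero entry $d_j=\rho|p_j|$ for some $j$ with $p_j\ne0$. Replacing $p$ by $-p$ if needed, we may also assume $W_2^\top(p-d)\ne0$. Define
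\begin{align*}
z_j'&=-\frac{d_j}{b-a},& z_j&=z_j'+\frac{p_j+d_j}{2b}\ge0&&\text{if }p_j\ge0,\\
z_j'&=\frac{d_j}{b-a},& z_j&=z_j'+\frac{p_j+d_j}{2a}\le0&&\text{if }p_j<0.
\end{align*}
The two inequalities are equivalent to $d_j\le\rho|p_j|$. Let $D$ be diagonal, with entry $b$ in the first case and $a$ in the second. Then $D(z-z')=(p+d)/2$ and $\phi_1(z)-\phi_1(z')=(p-d)/2$.

Take the single sample $x=1$, labelled by $W^*=z'^\top$. Let $W^\top$ tend to $z$ inside the open orthant where the slope matrix is $D$. Then
\begin{gather*}
\err(W)\to\tfrac14\|W_2^\top(p-d)\|^2>0,\qquad G(W)^\top\to DW_2W_2^\top(p-d)\ne0,\\
\ip{G(W)}{W-W^*}_F\to\tfrac12\bigl(\|W_2^\top p\|^2-\|W_2^\top d\|^2\bigr)\le0 .
\end{gather*}
So no $\kappa$ works when $\epsilon$ is small.
\end{proof}

\subsection{Proof of Corollary \ref{cor:iso}}\label{pf:iso}
\begin{proof}
The map $\beta(t)=(t+\rho)/(1+\rho t)$ sends $\frac{Q-1}{Q+1}$ to $\frac{qQ-1}{qQ+1}$. The ratio $\beta(t)/t$ decreases in $t$, and $\tau_l$ increases in $l$. So the recursion, started at $0$, applies $\beta$ for some number $j\ge1$ of steps and then multiplies by $q$. Both maps are increasing, so no other $j$ gives a larger value. This proves the formula.

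The maximum of $\frac{Q-1}{Q(Q+1)}$ over $Q\ge1$ is $1/(3+2\sqrt2)$, attained at $Q=1+\sqrt2$. Hence $\tau\le q^L/(3+2\sqrt2)$. If $L$ is even and $Q=q^{L/2}\ge1+\sqrt2$, the term $j=L/2$ equals $Q(Q-1)/(Q+1)\ge1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:add}}\label{pf:add}
\begin{proof}
(a) Let $P=W_2\cdots W_L$ and $\bar g=(A+B)/2$. Each entry of $J(z)$ is a sum over paths of a product of weights times a product of slopes, and the latter lies in $[A,B]$. So $|J(z)-\bar gP^\top|\le\frac{B-A}2|W_L|^\top\cdots|W_2|^\top$ entry-wise, and
\begin{equation}\label{eq:path}
\|J(z)-\bar gP^\top\|_2\le\tfrac12(B-A)H .
\end{equation}
Positive homogeneity gives $F(z)=J(z)z$. Hence $u_i=r_i+\zeta_i$, where $\zeta_i=y_i-J(z_i)z_i'$, and
\begin{equation}\label{eq:zeta}
\ip ru\ge\|r\|\,(\|r\|-\|\zeta\|).
\end{equation}
Finally, $\zeta_i=-\xi_i+(J(z_i')-J(z_i))z_i'$. By \eqref{eq:path}, $\|\zeta\|\le\|\xi\|+E$. Now use \eqref{eq:corr} and Lemma \ref{lem:slqc}.

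(b) Let $A'=A/a_L$ and $B'=B/b_L$. Take hidden layers of width two, with $W_2=\dots=W_{L-1}=I$. They compose to a generalized ReLU with slopes $A'<B'$. Let
\[
W_L=(v_1,v_2)^\top=\frac{(\sqrt{B'},\sqrt{A'})^\top}{\sqrt{A'+B'}},\qquad W^*=(v_1,-v_2),
\]
and take the single sample $x=1$. Its label is $\phi_L(B'v_1^2-A'v_2^2)=b_L(B'-A')=B-q_LA$. At $W=-W^*$ the prediction is $\phi_L(-A'v_1^2+B'v_2^2)=0$, so $\err(W)=(B-q_LA)^2$. Also $u=2J(z)z=2F(z)=0$, so $\ip{G(W)}{W-W^*}_F=0$. Both alternatives of SLQC fail.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ngd}}\label{pf:ngd}
\begin{proof}
If $\ip{G(W^t)}{W^t-Z}_F\ge\eta\|G(W^t)\|_F>0$, then a normalized step of length $\eta$ gives
\[
\|W^{t+1}-Z\|_F^2\le\|W^t-Z\|_F^2-\eta^2 .
\]
In (a), this holds by \eqref{eq:norm} as long as $\sqrt{\err(W^t)}>\theta+\delta$. Starting from $W^0$, there can be at most $\|W^0-Z\|_F^2/\eta^2$ consecutive such steps.

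In (b), each mini-batch is itself an idealized data set. By Theorem \ref{thm:main} and \eqref{eq:norm}, the display holds with $Z=W^*$ and $\eta=\eta_t$; no step is taken if $\eta_t=0$. Sum over $t$, and use $\mathbb E\,\err_t(W^t)=\mathbb E\,\err(W^t)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:alt}}\label{pf:alt}
\begin{proof}
(a) Let $P^*=W_1^*\cdots W_L^*$ and $Z=P^*P^+$. Then $ZP=P^*$ and $\|Z\|_F\le\Pi\|P^+\|_2$. Applying \eqref{eq:path} to the generating network and to the trained network gives
\[
\|y_i-\bar gP^{*\top}x_i\|\le\tfrac12(B-A)\Pi,\qquad\|J(z_i)z_i'-\bar gP^{*\top}x_i\|\le\tfrac12(B-A)\chi\Pi .
\]
By \eqref{eq:zeta}, the error is $\bigl(1,\frac12(1+\chi)(B-A)\Pi\bigr)$-aligned with $Z$. Theorem \ref{thm:ngd}(a) gives the bound, and later phases do not increase the error. If $L=2$ and $W_2$ is a nonzero column, then $H=\|W_2\|$ and $\|P^+\|_2=1/\|W_2\|$, so $\chi=1$.

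(b) Write $a,b$ for $a_1,b_1$, and let all widths be one. Take $W_1^*=W_2^*=1$, so that $\Pi=1$ and $y=\phi_1(x)$. Let a fraction $b/(a+b)$ of the inputs equal $1$, and the rest equal $-1$. At $W_1=W_2=-1$ the predictions are $f(1)=a$ and $f(-1)=-b$. The residual is $a-b$ on every sample, and $f$ has mean zero. So the error is $(b-a)^2$, and the residual is orthogonal to $f$. Thus $f$ is the unique best predictor among its own multiples.

Changing $W_2$, or changing $W_1$ within $(-\infty,0]$, produces only such multiples. For $W_1>0$ the prediction is $-W_1y$, which is worse than the prediction $0$. Each weight is therefore the unique global minimizer when the other is fixed.
\end{proof}

\section{Conclusion and Future Work}

We have found the exact worst-case boundary, in terms of slopes and condition numbers, for layer-wise quasi-convexity of leaky ReLU networks of any depth. For $\tau<1$, NGD solves every idealized layer problem from any starting point. For arbitrary labels it approaches the factor $K^2$, which is the exact worst case over local minima. For $\tau>1$, spurious strict local minima occur on realizable data. An additive guarantee survives for all weights, and it bounds the error of the alternating scheme. That scheme need not reach a global minimum, even when each layer is solved exactly.

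\subsection*{Future Work and Extensions}
Our results are worst-case statements about the squared loss, and we report no experiments. They do not explain the performance that \cite{dante} observes with narrowing networks and small slopes; Theorems \ref{thm:sharp}, \ref{thm:add} and \ref{thm:alt} indicate that this will need assumptions on the data or the initialization. It also remains to extend Theorem \ref{thm:two}(b) to individual deep networks, and to find the corresponding thresholds for the cross-entropy loss.

\end{document}
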